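\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{pf}{\noindent{\em Proof.\ }}{\hspace*{\fill}$\square$\par\medskip}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Beating the Expurgation Exponent at Low Rates: Privacy Amplification of Uniform Bits with a Source-Dependent Seed, and Quantum Codes for the Dephasing Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study privacy amplification of a uniform binary source against memoryless, finite-dimensional, classical or quantum side-information that is neither useless nor perfect. As the key rate tends to zero, the expurgation exponent is optimal among hash functions chosen independently of the source. We show that a strictly larger exponent is achievable at all sufficiently low positive rates if the public seed may depend on the source. The key is exactly uniform and is shared without error. The same construction gives unassisted quantum codes of positive rate for the qubit dephasing channel with any flip probability $0<p<1/2$. Their error exponent exceeds the zero-rate reliability of the binary symmetric channel with the same $p$, and the exponent of all stabilizer codes of positive rate. The gains we prove are small, about one percent for $p$ near $1/2$, and the exact exponents remain open.
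\end{abstract}

\section{Introduction}

Secret key agreement \cite{maurer,ac} usually ends with privacy amplification \cite{bbcm}. Alice and Bob hold the same string, about which Eve knows something, and they compress it with a publicly chosen hash function. The information leaked to Eve can be made exponentially small in the block length. This paper concerns the best possible exponent at low key rates.

Hayashi \cite{hayashi} obtained an exponent for universal hash families. It is optimal above a critical rate, as shown by Hayashi and Tan \cite{ht} for classical side-information and by Li, Yao and Hayashi \cite{lyh} for quantum side-information. Regula and Cheng \cite{rc} recently obtained tight exponents without a critical rate within the class of universal extractors. Outside that class one can do better. For a uniform binary source seen through a binary erasure channel (BEC) or a binary symmetric channel (BSC), Watanabe \cite{watanabe} bounded the leakage by the error probability of a linear code, and so obtained an expurgation exponent. He asked what happens for more general sources and for a quantum adversary.

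In channel coding, expurgation is optimal as the rate tends to zero, by the theorem of Shannon, Gallager and Berlekamp \cite{sgb}. One might expect the same for secrecy. One might also expect it for the qubit dephasing channel, which acts as a BSC in the conjugate basis. Barg \cite{barg} derived low-rate exponents of stabilizer codes from such classical descriptions. Tomamichel, Berta and Renes \cite{tbr} showed that, at fixed error, the best rates for the dephasing channel and for the BSC agree to third order.

Our aim is to show that both expectations fail. We first treat a uniform binary source with arbitrary finite-dimensional side-information that is neither useless nor perfect. If the seed is independent of the source, a Plotkin argument shows that the zero-rate expurgation exponent cannot be improved. If Alice may look at the source before choosing the seed, we improve it strictly (Theorem \ref{thm:main}). The Plotkin argument forces some dependence between the key and Eve's observation. We confine most of that dependence to rare observations, and we mask it by making those observations more likely under all keys at once. When Eve's channel is nearly noiseless, a simpler construction gains one percent (Corollary \ref{cor:noisy}).

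Next, we turn these constructions into quantum codes. For every flip probability $0<p<1/2$ and all sufficiently low positive rates, they have exponentially smaller error on the dephasing channel than every stabilizer code, and than every classical code has on the BSC (Theorem \ref{thm:quantum}).

Several ingredients have precedents. The Plotkin argument is a variant of Friedman's for resilient functions \cite{friedman}. Complex noise parameters on the cube are used by Eskenazis and Ivanisvili \cite{ei}. The closest analytic idea is in the counterexample of Heilman and Ivanisvili \cite{hi} to heat smoothing, where a widened Gaussian envelope moves the spectral cutoff of an oscillating function in $L^r$, $r<2$. We need, in addition, exponentially many nonnegative functions with exactly disjoint supports. We obtain them by an iteration modelled on Gross's golfing scheme \cite{gross}. Quantum codes built from disjointly supported distributions, and from wiretap codes, go back to \cite{klv,devetak}.

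Section \ref{sec:problem} states the problem and the converse. Section \ref{sec:general} gives the general construction, Section \ref{sec:strong} the simpler one, and Section \ref{sec:quantum} the quantum codes. Section \ref{sec:conclusion} lists what remains open.

\section{Problem Formulation}
\label{sec:problem}

Alice and Bob share $X^n$, uniform on $\{\pm1\}^n$. Given $X^n=x$, Eve's system $Z^n$ is in the state $\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}$, where $\rho_{\pm1}=\sigma\pm\Delta$ are finite-dimensional density matrices. Classical side-information is the diagonal case. We restrict the space so that $\sigma>0$, and put
\[
\lambda=\Tr[\Delta\sigma^{-1/2}\Delta\sigma^{-1/2}],\qquad t=\log(1/\lambda).
\]
Logarithms are natural. The square-root measurement for $\rho_{\pm1}$ has error probability $(1-\lambda)/2$. Thus $\lambda=1$ exactly when the two states are orthogonal, and $\lambda=0$ exactly when they are equal. {\em We assume $0<\lambda<1$ throughout.} For BEC($q$) we have $\lambda=1-q$, and for BSC($q$) we have $\lambda=(1-2q)^2$.

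\begin{definition}
A protocol consists of a channel $P_{V|X^n}$ with a finite output alphabet and functions $f_v:\{\pm1\}^n\to\{1,\ldots,M\}$. Alice draws and publishes the seed $V$, and both parties compute $S=f_V(X^n)$. The leaked information is
\[
I=\log M-H(S|Z^nV).
\]
\end{definition}

If $S$ is uniform, as in all our constructions, then $I=I(S;Z^nV)$. For $R>0$, let $E^*(R)$ be the supremum of $\liminf-\frac1n\log I$ over sequences of protocols with $\liminf\frac1n\log M\ge R$. Let $E(R)$ be the same supremum when $V$ must be independent of $X^n$. This covers fixed functions and all randomly chosen hash families.

\begin{proposition}[\cite{watanabe}]
For the BEC and the BSC, fixed linear functions give
\[
E(R)\ge E_x(R,\lambda):=\max_{\theta\ge1}\theta\left\{\log2-R-\log(1+\lambda^{1/\theta})\right\}.
\]
\end{proposition}

As $R\to0$, this exponent tends to $t/2$. We now check that independent seeds cannot exceed that value.

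For a function $g$ on $\{\pm1\}^n$, the mean $\E g$ and the norm $\|g\|_2$ refer to the uniform distribution. We write $\chi_J(x)=\prod_{j\in J}x_j$ and $\hat g(J)=\E[g\chi_J]$. The full parity is $\chi=\chi_{\{1,\ldots,n\}}$. We set
\[
Wg=2^{-n}\sum_xg(x)\,\rho_{x_1}\otimes\cdots\otimes\rho_{x_n}.
\]
Thus $W\chi_J$ is a tensor product with $\Delta$ on $J$ and $\sigma$ elsewhere. The letter $C$ denotes constants independent of $n$ and $M$.

\begin{proposition}
\label{prop:converse}
For every $R>0$, we have $E(R)\le t/2$ and $E^*(R)\le t/2+\log2$.
\end{proposition}
\begin{pf}
Fix $v$, and let $u(x)=P_{V|X^n}(v|x)/P_V(v)$ be the conditional density of $X^n$. Put $h_s=u\,(M\one[f_v=s]-1)$ and $w_J=\frac1M\sum_s\hat h_s(J)^2$. We have
\[
\frac1M\sum_sh_s(x)h_s(x')=u(x)u(x')\left(M\one[f_v(x)=f_v(x')]-1\right).
\]
Averaging with $x'=x$ gives $\sum_Jw_J=(M-1)\|u\|_2^2\ge M-1$. Averaging with $x'$ obtained by flipping $x_j$ gives $\sum_{J\not\ni j}w_J-\sum_{J\ni j}w_J\ge-\|u\|_2^2$. So the mean of $|J|$ under the weights $w_J$ is at most $n_*=\frac{nM}{2(M-1)}$. By Jensen's inequality,
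\begin{equation}
\label{eq:plotkin}
\sum_Jw_J\lambda^{|J|}\ge(M-1)\lambda^{n_*}.
\end{equation}

Let $Y_J$ be the Hermitian solution of $\frac12(Y_J\sigma^{\otimes n}+\sigma^{\otimes n}Y_J)=W\chi_J$. It acts as the identity outside $J$. The quantity $\Tr[Y_{J'}W\chi_J]=\mathrm{Re}\Tr[\sigma^{\otimes n}Y_JY_{J'}]$ is symmetric in $J,J'$. It vanishes if $J\not\subset J'$, since $\Tr\Delta=0$, and hence whenever $J\ne J'$.

Call its diagonal value $b_J$. Computing in an eigenbasis of $\sigma$, with eigenvalues $\sigma_i$, we find that $b_J/\lambda^{|J|}$ is the expectation of $1/\cosh(\Sigma/2)$. Here $\Sigma$ is a sum of $|J|$ independent copies of $\log(\sigma_i/\sigma_{i'})$, where $(i,i')$ has probability $|\Delta_{ii'}|^2/(\lambda\sqrt{\sigma_i\sigma_{i'}})$. The summands are bounded and have mean zero. Since $1/\cosh y\ge e^{-|y|}$, Jensen's inequality gives $b_J\ge\lambda^{|J|}e^{-C\sqrt n}$.

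The leakage given $V=v$ is $D(\rho\|\tau)$, where $\rho=\bigoplus_sW(u\one[f_v=s])$ and $\tau=\bigoplus_sWu/M$. Consider the observable $H=\bigoplus_s\sum_J\hat h_s(J)Y_J$, and let $Q=\sum_Jw_Jb_J$. Since $Wu\le\|u\|_\infty\sigma^{\otimes n}$,
\[
\Tr(\rho-\tau)H=Q,\qquad \Tr\tau H^2\le\|u\|_\infty Q.
\]
Measure $H$. The likelihood ratio $r$ of the outcome is at most $M$, because $\rho\le M\tau$. On $[0,M]$ we have $r\log r-r+1\ge(r-1)^2/(2M)$. Data processing, the Cauchy--Schwarz inequality and (\ref{eq:plotkin}) therefore give
\[
D(\rho\|\tau)\ge\frac{Q}{2M\|u\|_\infty}\ge\frac{\lambda^{n_*}e^{-C\sqrt n}}{4\|u\|_\infty}.
\]
Averaging over $v$ and using convexity, we get $I\ge\lambda^{n_*}e^{-C\sqrt n}/(4\Lambda)$ with $\Lambda=\sum_v\max_xP_{V|X^n}(v|x)$. We always have $\Lambda\le2^n$, and $\Lambda=1$ for an independent seed.
\end{pf}

\section{Side-Information via Arbitrary Channel}
\label{sec:general}

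We call the side-information {\em symmetric} if a unitary exchanges $\rho_{+1}$ and $\rho_{-1}$. For $\tau>0$, we use the Hilbert norm
\[
\|A\|_\tau^2=\Tr[A^\dagger\tau^{-1/2}A\tau^{-1/2}]
\]
of a quantum $\chi^2$-divergence \cite{temme}. It is multiplicative under tensor products, $\|A^\dagger\|_\tau=\|A\|_\tau$, and $\|A\|_{c\tau}^2=\|A\|_\tau^2/c$. The inner product of $\tau$ with $A$ is $\Tr A$. The sandwiched R\'enyi divergence is increasing in its order \cite{muller}. Comparing the orders $1/2$, $1$ and $2$ gives, for states $\rho$ and $\tau$,
\begin{equation}
\label{eq:renyi}
-\log\left\|\sqrt\rho\sqrt\tau\right\|_1^2\le D(\rho\|\tau)\le\log\|\rho\|_\tau^2\le\|\rho-\tau\|_\tau^2 .
\end{equation}

\begin{lemma}
\label{lem:norm}
The quantity $\|A\|_\tau^2$ is nonincreasing in $\tau$, and
\begin{equation}
\label{eq:convex}
\Big\|\int A_\theta\,d\theta\Big\|^2_{\int\tau_\theta d\theta}\le\int\|A_\theta\|_{\tau_\theta}^2\,d\theta .
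\end{equation}
For symmetric side-information, $-1<\beta<1$ and $c_0,c_1\in\mathbb C$,
\begin{equation}
\label{eq:letter}
\|c_0\sigma+c_1\Delta\|_{\sigma+\beta\Delta}^2\le|c_0|^2+\frac{\lambda\,|c_1-\beta c_0|^2}{1-\beta^2}.
\end{equation}
\end{lemma}
\begin{pf}
Let ${\cal K}_\tau(B)=\tau B+rB\tau$. Diagonalizing $\tau$ shows that
\[
\|A\|_\tau^2=\frac1\pi\int_0^\infty\Tr[A^\dagger{\cal K}_\tau^{-1}(A)]\,\frac{dr}{\sqrt r}.
\]
The trace equals $\max_B\{2\,\mathrm{Re}\Tr B^\dagger A-\Tr B^\dagger{\cal K}_\tau(B)\}$. This is a maximum of functions that are linear in $(A,\tau)$ and nonincreasing in $\tau$. The first two claims follow.

Since $-{\cal K}_\sigma\le{\cal K}_\Delta\le{\cal K}_\sigma$, simultaneous diagonalization of these two forms gives
\[
\tfrac12\left({\cal K}_{\sigma+\beta\Delta}^{-1}+{\cal K}_{\sigma-\beta\Delta}^{-1}\right)\le{\cal K}_\sigma^{-1}/(1-\beta^2).
\]
By symmetry, $\|\Delta\|_{\sigma+\beta\Delta}^2=\|\Delta\|_{\sigma-\beta\Delta}^2\le\lambda/(1-\beta^2)$. Finally, $c_0\sigma+c_1\Delta$ is the orthogonal sum of $c_0(\sigma+\beta\Delta)$ and $(c_1-\beta c_0)\Delta$.
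\end{pf}

Equality holds in (\ref{eq:letter}) for the BEC, so this inequality plays the role of the less noisy comparison in \cite{watanabe}. For a positive function $u$, write $N_u(g)=\|Wg\|_{Wu}$. It is nonincreasing in $u$. For the constant function $u=1$,
\begin{equation}
\label{eq:fourier}
N_1(g)^2=\sum_J\lambda^{|J|}|\hat g(J)|^2 .
\end{equation}

\begin{definition}
An $(n,M,\varepsilon)$-family consists of nonnegative functions $g_1,\ldots,g_M$ on $\{\pm1\}^n$ with pairwise disjoint supports, and a positive function $u$ with $\E u\ge1$, such that $N_u(g_s-u)^2\le\varepsilon$ for every $s$. A pair $(R,E)$ is {\em attainable} if there is a sequence of families with $\liminf\frac1n\log M\ge R$ and $\liminf-\frac1n\log\varepsilon\ge E$.
\end{definition}

\begin{lemma}
\label{lem:reduction}
(a) Given an $(n,M,\varepsilon)$-family with $\varepsilon\le1/4$, let $\mu_s=g_s/\E g_s$. The ensemble of equiprobable states $W\mu_s$ has Holevo information at most $4\varepsilon$.

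(b) If $(R,E)$ is attainable for every symmetric side-information with parameter $\lambda$, then $E^*(R)\ge E$ for every side-information with parameter $\lambda$.
\end{lemma}
\begin{pf}
(a) Dividing all functions by $\E u$ does not increase $\varepsilon$, so we may assume that $\tau=Wu$ is a state. Let $m_s=\E g_s$. Then $Wg_s-\tau$ is the orthogonal sum of $(m_s-1)\tau$ and $Wg_s-m_s\tau$. Hence $m_s\ge1-\sqrt\varepsilon\ge1/2$ and $\|W\mu_s-\tau\|_\tau^2\le4\varepsilon$. The Holevo information is at most $\frac1M\sum_sD(W\mu_s\|\tau)$, and (\ref{eq:renyi}) applies.

(b) We may assume $E>0$. We use Maurer's one-time pad \cite{maurer}. Given arbitrary $\rho_{\pm1}$, consider
\[
\rho'_c=\frac12\sum_{y=\pm1}|y\rangle\langle y|\otimes(\sigma+cy\Delta),\qquad c=\pm1 .
\]
This side-information is symmetric and has the same $\lambda$. Take a family for it. Alice draws $S$ uniformly and then $U^n$ with density $\mu_S$, independently of $X^n$. She publishes $V=(U_jX_j)_{j\le n}$. The supports are disjoint, so $S$ is a function of $(V,X^n)$. Given $U^n$, Eve's pair $(V,Z^n)$ is in the state $\bigotimes_j\rho'_{U_j}$. By (a), $I\le4\varepsilon$.
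\end{pf}

\begin{remark}
Take the hash given by the generator matrix of a binary linear code with minimum distance $d$. Let $g_s$ be $M$ times the indicator of its $s$th fibre, and let $u=1$. Then $\varepsilon\le M\lambda^d$ by (\ref{eq:fourier}), and the seed above is independent of $X^n$. The Gilbert--Varshamov bound and Proposition \ref{prop:converse} thus give $E(0+)=t/2$. This is the value we have to beat.
\end{remark}

Our gain will be
\begin{equation}
\label{eq:gamma}
\gamma=\gamma(\lambda)=\left[\frac{\lambda}{24(1+t)}\left(1-\frac{t}{\sinh t}\right)\right]^2>0 .
\end{equation}
Since $\sinh y\le y+y^3/5$ on $[0,1]$, we have $1-t/\sinh t\le\min\{1,t\}$. In particular, $\gamma\le t/2$.

For $a\in\mathbb R^n$, let $\phi_a(x)=\exp(i\sum_ja_jx_j)$. The next lemma says that, after a small correction, a random $\phi_a$ is unusually well hidden by a small mask $w_a$.

\begin{lemma}
\label{lem:split}
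Let the side-information be symmetric. For every $a$ there are a decomposition $\phi_a=h_a+e_a$ and a positive function $w_a$ with $\|w_a\|_2^2\le e^{-\gamma n}$, such that the following holds. If the $a_j$ are independent with $\E_ae^{2ia_j}=\E_ae^{4ia_j}=0$, then
\[
\E_a\|e_a\|_2^2\le Ce^{-\gamma n},\qquad \E_aN_{w_a}(h_a)^2\le C\lambda^{n/2}e^{-\gamma n}.
\]
\end{lemma}
\begin{pf}
Put
\[
\alpha=\frac{\lambda}{24\sinh t},\qquad \eta=\frac{2\alpha(\sinh t-t)}{1+t},\qquad \kappa=\alpha+\frac\eta2 .
\]
Then $\gamma=\eta^2/4$, $\eta\le\min\{1,t\}/12$ and $\alpha\eta\le1/288$. For $\zeta\in\mathbb C\setminus\{0\}$, define
\[
\Phi_\zeta(x)=\prod_j(\cos a_j+i\zeta x_j\sin a_j),\qquad
\Psi(\zeta)=\zeta^{-\lfloor(1/2-\kappa)n\rfloor}\exp\left(\frac{n\alpha}4(\zeta^{-2}-\zeta^2)\right).
\]
We have $\Psi(1)\Phi_1=\phi_a$. For $\zeta=e^{y/2+i\theta}$,
\begin{equation}
\label{eq:psi}
|\Psi(\zeta)|^2\le e^{|y|}\exp\left(n\left[-(\tfrac12-\kappa)y-\alpha\sinh y\cos2\theta\right]\right).
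\end{equation}
Cauchy's formula on an annulus containing $1$ gives $\phi_a=h_a+e_a$, where
\[
h_a=\frac1{2\pi i}\oint_{|\zeta|=e^{t/2}}\frac{\Psi(\zeta)\Phi_\zeta}{\zeta-1}\,d\zeta,\qquad
e_a=-\frac1{2\pi i}\oint_{|\zeta|=e^{-\eta/2}}\frac{\Psi(\zeta)\Phi_\zeta}{\zeta-1}\,d\zeta .
\]
On both circles, $|\zeta/(\zeta-1)|\le C$. The hypothesis on $a_j$ gives $\E_a\sin^2a_j=\E_a\sin^22a_j=1/2$.

On the inner circle,
\[
\E_a\|\Phi_\zeta\|_2^2=\left(\frac{1+e^{-\eta}}2\right)^n\le e^{n(-\eta/2+\eta^2/8)}.
\]
By (\ref{eq:psi}) and convexity, $\E_a\|e_a\|_2^2\le Ce^{nr}$, where
\[
r=-\kappa\eta+\alpha\sinh\eta+\frac{\eta^2}8\le-\frac{3\eta^2}8+\frac{\alpha\eta^3}5\le-\gamma .
\]

On the outer circle, $\zeta=e^{i\theta}/\sqrt\lambda$. Put
\[
\beta_j=-\frac{\sqrt\lambda}3\sin\theta\sin2a_j,\qquad
\pi_\theta(x)=\prod_j\frac{1+\beta_jx_j}{\sqrt{1+\beta_j^2}},\qquad
w_a=e^{-\gamma n/2}\int_0^{2\pi}\pi_\theta\,\frac{d\theta}{2\pi}.
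\]
Since $\pi_\theta>0$ and $\|\pi_\theta\|_2=1$, the function $w_a$ is positive and has the stated norm bound.

Apply (\ref{eq:letter}) with $c_0=\cos a_j$, $c_1=i\zeta\sin a_j$ and $\beta=\beta_j$. Our choice of $\beta_j$ gives
\[
\lambda|c_1-\beta_jc_0|^2=\sin^2a_j-3\beta_j^2+\lambda\beta_j^2\cos^2a_j .
\]
So the right side of (\ref{eq:letter}) is at most $(1-3\beta_j^2)/(1-\beta_j^2)\le1-2\beta_j^2$. Therefore
\[
\E_aN_{\pi_\theta}(\Phi_\zeta)^2\le\E_a\prod_j\sqrt{1+\beta_j^2}\,(1-2\beta_j^2)
\le\E_a\prod_j\left(1-\tfrac32\beta_j^2\right)\le e^{-n\lambda\sin^2\theta/12}.
\]
We have $\cos2\theta=1-2\sin^2\theta$ and $2\alpha\sinh t=\lambda/12$. Hence this bound exactly cancels the dependence on $\theta$ in (\ref{eq:psi}) at $y=t$. By (\ref{eq:convex}), $\E_aN_{w_a}(h_a)^2\le C\lambda^{n/2}e^{nr'}$, where
\[
r'=\frac\gamma2+\kappa t-\alpha\sinh t=\frac\gamma2-\frac\eta2\le-\gamma .
\]
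\end{pf}

The corrections $e_a$ have both signs and overlapping supports. We shall imitate them by nonnegative functions with disjoint supports. For this we use the following matrix Chernoff bound.

\begin{proposition}[\cite{tropp}]
\label{prop:tropp}
Consider independent random positive semidefinite $D\times D$ matrices of norm at most $r$, whose sum has expectation $\mu$ times the identity. The least eigenvalue of the sum is below $\mu/2$ with probability at most $De^{-\mu/(8r)}$.
\end{proposition}

\begin{lemma}
\label{lem:absorb}
Fix $0<\delta<1/2$. Let $n$ be sufficiently large and $M\le e^{\delta^2n/4}$. Let $y_1,\ldots,y_M$ be real functions with $\|y_s\|_2\le\xi$. Then there are a function $w\ge0$ and functions $\nu_s\ge0$, with pairwise disjoint supports contained in $\{\chi=-1\}$, such that
\[
\|\nu_s\|_2\le CM^2\xi,\qquad N_1(\nu_s-w-y_s)\le CM^2\xi\,\lambda^{(1/2-\delta)n/2}.
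\]
Here $C$ depends only on $\delta$ and $\lambda$.
\end{lemma}
\begin{pf}
Let $\Pi$ be the orthogonal projection onto the span of the $\chi_J$ with $|J|\le(1/2-\delta)n$. By Hoeffding's inequality, its rank $D$ satisfies $D2^{-n}\le e^{-2\delta^2n}$. Let $L=\lceil t/\delta^2\rceil$.

Distribute the points of $\{\chi=-1\}$ independently and uniformly among sets $U_1,\ldots,U_L$. Let $T_l=\Pi\one_{U_l}\Pi$, acting on the range of $\Pi$. It is a sum of independent positive semidefinite matrices of norm at most $D2^{-n}$. A product of two functions in the range of $\Pi$ has degree less than $n$, so $\Pi\chi\Pi=0$. Hence the expectation of $T_l$ is $\Pi/(2L)$. By Proposition \ref{prop:tropp}, for large $n$ we can fix the sets so that $T_l\ge\Pi/(4L)$ for all $l$.

We run $L$ rounds, using $U_l$ in round $l$. At the start of that round we have residuals $r_{s,l}$ in the range of $\Pi$ with
\[
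\|r_{s,l}\|_2\le\xi_l:=e^{-(l-1)\delta^2n/4}\xi .
\]
Initially, $r_{s,1}=\Pi y_s$. The function $r'_s=\one_{U_l}T_l^{-1}r_{s,l}$ satisfies $\Pi r'_s=r_{s,l}$ and $\|r'_s\|_2^2=\E[r_{s,l}\,T_l^{-1}r_{s,l}]\le4L\xi_l^2$. Put
\[
w_l=\sum_s|r'_s|,\qquad q_s=w_l+r'_s\ge0 .
\]
These functions are supported in $U_l$, and $\|q_s\|_2\le4\sqrt LM\xi_l$.

Give each $x\in U_l$ an independent uniform label $b(x)\in\{1,\ldots,M\}$, and set
\[
\nu_{s,l}=M\one[b=s]\,q_s,\qquad r_{s,l+1}=\Pi(q_s-\nu_{s,l}).
\]
Each Fourier coefficient of $q_s-\nu_{s,l}$ has mean zero and variance $(M-1)2^{-n}\|q_s\|_2^2$. So the expectation of $\sum_s\|r_{s,l+1}\|_2^2$ is at most
\[
16LM^4D2^{-n}\xi_l^2\le16Le^{-\delta^2n}\xi_l^2\le\xi_{l+1}^2
\]
for large $n$. We fix labels that meet this bound, which completes the round.

Let $\nu_s=\sum_l\nu_{s,l}$, $w=\sum_lw_l$ and $d_s=\nu_s-w-y_s$. The supports of the $\nu_s$ are disjoint, and both $\|\nu_s\|_2$ and $\|d_s\|_2$ are at most $CM^2\xi$. Since $\Pi(\nu_{s,l}-w_l)=r_{s,l}-r_{s,l+1}$, we have $\Pi d_s=-r_{s,L+1}$. The choice of $L$ gives $\|\Pi d_s\|_2\le\lambda^{n/4}\xi$. By (\ref{eq:fourier}),
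\[
N_1(d_s)\le\|\Pi d_s\|_2+\lambda^{(1/2-\delta)n/2}\|d_s\|_2,
\]
which proves the lemma.
\end{pf}

We now put a ternary linear hash on the strings of even parity and the corrections on the strings of odd parity.

\begin{theorem}
\label{thm:main}
Let $0<\lambda<1$ and $0<R<1/16$, and put
\[
E_0(R)=\frac t2+\gamma(\lambda)-2t\sqrt R-6R .
\]
The pair $(R,E_0(R))$ is attainable for symmetric side-information. Consequently, $E^*(R)\ge E_0(R)$ for arbitrary side-information with parameter $\lambda$. For all sufficiently small $R>0$,
\[
E^*(R)>\frac t2\ge E(R).
\]
\end{theorem}
\begin{pf}
Fix $\delta$ with $2\sqrt R<\delta<1/2$. Let $k=\lceil nR/\log3\rceil$ and $M=3^k$, so that $M\le e^{\delta^2n/4}$ for large $n$. Let $G$ be a uniformly random $k\times n$ matrix over $\mathbf F_3$, and regard $\pm1$ as elements of $\mathbf F_3$. For $s\in\mathbf F_3^k$, put
\[
p_s(x)=M\,(1+\chi(x))\,\one[Gx=s].
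\]
These functions are nonnegative and have disjoint supports contained in $\{\chi=1\}$.

Expand the indicator in characters of $\mathbf F_3^k$, and use $x_j=-ie^{i\pi x_j/2}$. This gives
\[
p_s=1+\chi+\sum_az_{s,a}\phi_a,\qquad|z_{s,a}|=1 .
\]
The sum has $2(M-1)$ terms. For each $c\in\mathbf F_3^k\setminus\{0\}$, they are $a=\frac{2\pi}3c^TG$ and the same vector with $\pi/2$ added to each entry. Since $c^TG$ is uniform, each $a$ satisfies the hypothesis of Lemma \ref{lem:split}. By Markov's inequality, we can fix $G$ so that
\[
\sum_a\|e_a\|_2\le CMe^{-\gamma n/2},\qquad\sum_aN_{w_a}(h_a)\le CM\lambda^{n/4}e^{-\gamma n/2}.
\]

Let $h_s=\mathrm{Re}\sum_az_{s,a}h_a$, $e_s=\mathrm{Re}\sum_az_{s,a}e_a$ and $w_0=\sum_aw_a$. Then $p_s=1+\chi+h_s+e_s$. Taking real parts does not increase $N_{w_0}$, and $w_0\ge w_a$. Hence $N_{w_0}(h_s)\le CM\lambda^{n/4}e^{-\gamma n/2}$.

Apply Lemma \ref{lem:absorb} to $y_s=w_0-e_s$, with $\xi=CMe^{-\gamma n/2}$. Write $d_s=\nu_s-w-y_s$, and set
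\[
g_s=p_s+\nu_s,\qquad u=1+w_0+w .
\]
The $g_s$ are nonnegative with disjoint supports, $\E u\ge1$, and $g_s-u=\chi+h_s+d_s$. Since $u\ge1$ and $u\ge w_0$,
\[
N_u(g_s-u)\le N_1(\chi)+N_{w_0}(h_s)+N_1(d_s)\le CM^3e^{-\gamma n/2}\lambda^{(1/2-\delta)n/2}.
\]
Here we used $N_1(\chi)=\lambda^{n/2}$ and $\gamma\le t/2$. So the exponent $t/2+\gamma-\delta t-6R$ is attainable. Letting $\delta\downarrow2\sqrt R$ along a diagonal sequence proves the first claim. The others follow from Lemma \ref{lem:reduction} and Proposition \ref{prop:converse}.
\end{pf}

\begin{remark}
The seed says very little about the source. Suppose that $R<\gamma/6$ and that $\delta$ is close to $2\sqrt R$. Then $\max_s\|\nu_s\|_2\to0$ and $\E g_s\ge1-o(1)$, while $\frac1M\sum_sp_s=1+\chi$. The density $\bar\mu$ of $U^n$ therefore satisfies $I(V;X^n)=\E[\bar\mu\log\bar\mu]\le\log\|\bar\mu\|_2^2\le\log2+o(1)$.
\end{remark}

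\section{Side-Information via Nearly Noiseless Channel}
\label{sec:strong}

The gain (\ref{eq:gamma}) is tiny. When $\lambda$ is large, an explicit family gains more. It splits the string into blocks, gives each block a Curie--Weiss distribution, and hashes the block sums modulo $3$. Define
\[
\ell(\xi)=1-(1-\lambda)\sin^2\left(\frac\pi3+\xi\right),\qquad
\Gamma(\lambda)=\frac23\max_{0\le\xi\le\pi/6}\left[-\log\ell(\xi)-\left(\frac2{\ell(\xi)}-1\right)\xi^2\right].
\]

\begin{theorem}
\label{thm:explicit}
For $0<E<\Gamma(\lambda)$ there is $R>0$ such that $(R,E)$ is attainable for every symmetric side-information with parameter at most $\lambda$. In particular, $E^*(0+)\ge\Gamma(\lambda)$.
\end{theorem}
\begin{pf}
Choose $\xi$ and $K>2/\ell-1$, where $\ell=\ell(\xi)$, so that $\frac23(-\log\ell-K\xi^2)>E$. On a block of length $m$, let $y=\sum_{j\le m}x_j$ and
\[
u_0(x)=\int_{\mathbb R}e^{-Kmr^2/2}e^{ry}\,dr\ \propto\ e^{y^2/(2Km)} .
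\]
Put $b=2\pi/3-\xi$. Shifting the contour by $-i\xi$ gives
\[
u_0(x)\,e^{2\pi iy/3}=\int_{\mathbb R}e^{-Km(r-i\xi)^2/2}e^{(r+ib)y}\,dr .
\]

Let $\beta=\tanh r$. For one letter, $e^{rx_j}=(1+\beta x_j)\cosh r$ and $e^{(r+ib)x_j}=(c_0+c_1x_j)\cosh r$, where
\[
c_0=\cos b+i\beta\sin b,\qquad c_1-\beta c_0=i(1-\beta^2)\sin b .
\]
Inequality (\ref{eq:letter}) remains true if the actual parameter is smaller than $\lambda$. It gives
\[
N_{e^{ry}}\big(e^{(r+ib)y}\big)^2\le\left[(\ell+(1-\ell)\beta^2)\cosh r\right]^m\le\ell^me^{mr^2(1/\ell-1/2)} .
\]
Let $u_1=u_0/\E u_0$, and note that $\E u_0\ge\int e^{-Kmr^2/2}dr$. By (\ref{eq:convex}) and complex conjugation,
\[
N_{u_1}\big(u_1e^{\pm2\pi iy/3}\big)^2\le\varepsilon_m:=\sqrt{\frac K{K+1-2/\ell}}\ \big(\ell e^{K\xi^2}\big)^m .
\]
Also $N_{u_1}(u_1)=1$. Fix $m$ so large that $-\frac2{3m}\log\varepsilon_m>E$.

Take $n'=\lfloor n/m\rfloor$ blocks, and ignore the remaining letters. Let $Y\in\mathbf F_3^{n'}$ list the block sums modulo $3$. Let $G$ generate a ternary linear code with $M$ words and minimum distance $d$. Set $u=u_1^{\otimes n'}$ and $g_s=Mu\,\one[GY=s]$. Expanding in characters and using multiplicativity, we get
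\[
N_u(g_s-u)^2\le M^2\varepsilon_m^d .
\]
By the Gilbert--Varshamov bound, $d/n'$ can be taken arbitrarily close to $2/3$ at a sufficiently small positive rate. This proves the first claim, and Lemma \ref{lem:reduction} gives the second.
\end{pf}

For example, take $\lambda=0.8$ and $\xi=0.07$. Then $\ell=0.83840\ldots$, and
\begin{equation}
\label{eq:number}
\Gamma(0.8)>0.11297>1.012\cdot\tfrac12\log1.25 .
\end{equation}

\begin{corollary}
\label{cor:noisy}
There are absolute constants $c>0$ and $\lambda_0<1$ such that, for $\lambda_0\le\lambda<1$, the pair $(ct,\,1.01\,t/2)$ is attainable for symmetric side-information. Hence $E^*(R)\ge1.01\,t/2$ for such $\lambda$ and $0<R\le ct$.
\end{corollary}
\begin{pf}
Let $r=\lceil(\log1.25)/t\rceil$, and use functions that depend only on the products of $r$ consecutive letters. For them the side-information is $\sigma^{\otimes r}\pm\Delta^{\otimes r}$, which is symmetric with parameter $\lambda^r\le0.8$. By Theorem \ref{thm:explicit} and (\ref{eq:number}), the pair $\big(R_0/r,\ 1.012\,(\log1.25)/(2r)\big)$ is attainable, where $R_0>0$ is an absolute constant. Finally, $rt\to\log1.25$ as $\lambda\to1$.
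\end{pf}

\section{Side-Information via Complement of Dephasing Channel}
\label{sec:quantum}

Let $0<p<1/2$, and let $\mathsf Z|x\rangle=x|x\rangle$ for $x=\pm1$. The dephasing channel $\rho\mapsto(1-p)\rho+p\,\mathsf Z\rho\mathsf Z$ has the dilation
\[
|x\rangle\mapsto|x\rangle\otimes\left(\sqrt{1-p}\,|0\rangle+x\sqrt p\,|1\rangle\right).
\]
The environment holds symmetric side-information with $\sigma=\mathrm{diag}(1-p,p)$ and
\[
\lambda=2\sqrt{p(1-p)} .
\]

A quantum code is a subspace of $(\mathbb C^2)^{\otimes n}$ of some dimension $M$, and its rate is $\frac1n\log M$. Let $|\Omega\rangle$ be maximally entangled between the code and a reference system. The error $P_e$ of the code is the minimum, over recovery operations, of $1-\langle\Omega|\rho_{\rm out}|\Omega\rangle$, where $\rho_{\rm out}$ is the state after dephasing and recovery. No classical communication or shared entanglement is used. Let $E_Q(R)$ be the supremum of $\liminf-\frac1n\log P_e$ over code sequences of asymptotic rate at least $R$. Let $E_{\rm stab}(R)$ be the same supremum over stabilizer codes, still with arbitrary recovery. Let $E_{\rm BSC}(R)$ be the classical reliability function of BSC($p$).

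\begin{proposition}
\label{prop:stab}
For every $R>0$, we have $E_{\rm BSC}(R)\le E_{\rm BSC}(0+)=t/2$ and $E_{\rm stab}(R)\le t/2$.
\end{proposition}
\begin{pf}
The first statement is the zero-rate theorem of \cite{sgb} for the BSC.

Consider a stabilizer code with $k\ge1$ logical qubits. Let $r$ be the rank of the bit-flip parts of its $n-k$ generators. The $c\in\mathbf F_2^n$ for which $\mathsf Z^c$ commutes with the stabilizer form a space of dimension $n-r$. Those for which $\pm\mathsf Z^c$ lies in the stabilizer form a subspace of dimension $n-k-r$. A complement of this subspace has dimension $k$. By averaging, it contains a nonzero $c$ with $|c|\le\frac n2\cdot\frac{2^k}{2^k-1}$.

This $\mathsf Z^c$ acts on the code as a traceless unitary, so on $|\Omega\rangle$ it acts as a traceless unitary on the reference system. That unitary commutes with every error and every recovery. Hence the fidelities after the errors $\mathsf Z^a$ and $\mathsf Z^{a+c}$ are the overlaps of one state with two orthogonal vectors, and their sum is at most $1$. Writing $P$ for the error distribution, we obtain
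\[
P_e\ge\frac12\sum_a\min\{P(a),P(a+c)\}\ge\frac12\lambda^{|c|}e^{-C\sqrt n}.
\]
The last step is Jensen's inequality. The sum equals $\lambda^{|c|}$ times the expectation of $e^{-|\Sigma|/2}$, where $\Sigma$ is a sum of $|c|$ independent equiprobable terms $\pm\log\frac{1-p}p$.
\end{pf}

A quantum code spanned by the words of a classical code in the conjugate basis, linear or not, obeys the same bound. Indeed, its recovery followed by a measurement decodes the classical code on BSC($p$) with average error at most $P_e$.

\begin{theorem}
\label{thm:quantum}
Let $0<p<1/2$ and $\lambda=2\sqrt{p(1-p)}$. Every attainable pair $(R,E)$ with $E>0$ satisfies $E_Q(R)\ge E$. Consequently,
\[
E_Q(0+)\ge\max\left\{\frac t2+\gamma(\lambda),\ \Gamma(\lambda)\right\},
\]
and for all sufficiently small $R>0$,
\[
E_Q(R)>-\frac14\log\big(4p(1-p)\big)\ge\max\left\{E_{\rm BSC}(R),\,E_{\rm stab}(R)\right\}.
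\]
For $p$ sufficiently close to $1/2$, we have $E_Q(R)\ge1.01\,E_{\rm BSC}(0+)$ whenever $0<R\le ct$.
\end{theorem}
\begin{pf}
Given an $(n,M,\varepsilon)$-family with $\varepsilon\le1/4$, take the code spanned by
\[
|\psi_s\rangle=\sum_x\sqrt{2^{-n}\mu_s(x)}\,|x\rangle .
\]
The supports are disjoint, so these vectors are orthonormal. For the same reason, the joint state of the reference and the environment is $\frac1M\sum_s|s\rangle\langle s|\otimes W\mu_s$. Its mutual information is at most $4\varepsilon$ by Lemma \ref{lem:reduction}(a). By (\ref{eq:renyi}), its squared fidelity with the product of its marginals is at least $e^{-4\varepsilon}$.

We finish as in \cite{sw}. The receiver holds a purification of the joint state. The product of the marginals is purified by $|\Omega\rangle$ together with a purification of the environment. By Uhlmann's theorem, an isometry at the receiver brings the first purification to squared overlap at least $e^{-4\varepsilon}$ with the second. Discarding the extra system gives $P_e\le4\varepsilon$.

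The remaining claims follow from Theorems \ref{thm:main} and \ref{thm:explicit}, Corollary \ref{cor:noisy} and Proposition \ref{prop:stab}.
\end{pf}

As $p\to1/2$, the ratio of $t$ to the quantum capacity $\log2-h(p)$ tends to $1$, where $h$ is the binary entropy. So the one percent gain persists up to a fixed positive fraction of the capacity.

\section{Conclusion}
\label{sec:conclusion}

For a uniform binary source with nontrivial side-information, the zero-rate expurgation exponent is the limit of hashing with an independent seed, and a source-dependent seed exceeds it. For the dephasing channel with $0<p<1/2$, the quantum reliability function exceeds that of the BSC at sufficiently low rates. Thus reductions to classical error correction, such as those in \cite{watanabe,barg}, lose an exponential factor in these two problems.

We have not determined the optimal exponents. Our bounds leave
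\[
\frac t2+\gamma(\lambda)\le E^*(0+)\le\frac t2+\log2,
\]
and we did not optimize the constants in either construction. We also do not know whether the improvement extends to every rate at which expurgation helps, or to Pauli channels with both bit and phase errors.

\end{document}
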